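# How Many Attention Patterns Can One Random Layer Learn? Sharp Bounds over All Query-Key Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A random-feature attention layer freezes its query-key matrices and trains only its values. Fu, Guo, Bai and Mei showed that isotropic Gaussian weights learn a degree-$k$ polynomial of a correlation $x_0^\top Sx_i$ from order $d^k$ samples. They also showed that biasing the weights toward the identity removes the dimension $d$ from the bound for the single pattern $S=I$. We determine how far this gain extends when the weight distribution is chosen freely.

One distribution can serve $e^{\Theta(d)}$ well-separated patterns at dimension-free cost, and no more. For the best family of $e^H$ such patterns, the sample complexity at small constant error is $\Theta((1+H/d)^k)$. A mean-zero Gaussian distribution attains this bound, and no kernel method improves on it for any family of that size. For $e^{\alpha d}$ random rotations we find the exact exponent for every continuous link function. Outside a countable set of accuracies, the optimal squared norm is $\Theta(d^k)$, where $k$ is the degree needed to approximate the link on the interval $|t|\le\sqrt{1-e^{-2\alpha}}$.

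## 1 Introduction

An attention head compares a query token with key tokens through a bilinear form. Which comparisons are easy to learn depends on how the query-key matrices are initialized. Fu, Guo, Bai and Mei [FGBM23] quantified this in the random-feature model. Their targets include

$$f_S(x_{0:N})=\frac1N\sum_{i=1}^N F(x_0^\top Sx_i),\tag{1}$$

where we call the matrix $S$ the *pattern* and the function $F$ the *link*. For a link of degree $k$ and an orthogonal pattern, their sample bound with isotropic weights has order $d^k$. When the weights have mean $I$ and $S=I$, their bound does not depend on $d$.

So one distribution treats all patterns alike at a high price, and another makes one pattern cheap. Both results are upper bounds, and they leave the range between them open. Mixing $J$ biased distributions covers $J$ patterns, but the direct bound then grows by a factor of $J$. We therefore ask:

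> *How many patterns can **one distribution of query-key matrices** learn from a given number of samples?*

We answer this for the most favorable families of patterns and for random ones.

- We construct $e^H$ separated patterns and a mean-zero Gaussian distribution that learns each of them with $O((1+H/d)^k)$ samples and heads (Section 3.1). In particular, $e^d$ patterns cost no more than one, up to a constant.
- We prove the matching lower bound for every separated family of that size and every kernel method (Section 3.2). No symmetry or other structure is assumed.
- For $e^{\alpha d}$ random rotations, we show that the optimal exponent of $d$ is a step function of $\alpha$, and we locate every step (Section 4).

### 1.1 Related work

**Attention with frozen weights.** The model and the idea of adapting its weight distribution come from [FGBM23], which is the closest earlier work. Identity-like initialization was studied empirically in [TK23]. Later theory addresses word sensitivity [BM24], universality [DNKL25] and the rank of the heads [AYB24]. We know of no earlier bounds that optimize over the weight distribution as a function of the number of patterns.

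**Lower bounds for kernels.** Dimension counting against nearly orthogonal targets appears in [Bar93, KMS20, Hsu25]. It gives a bound of order $d^k$ for $k$-sparse parities, which is in essence our bound for diagonal patterns. The new step in Section 3 is to find such a structure inside an arbitrary family, knowing only its size and separation. Dual witnesses for approximate degree underlie the pattern matrix method [She11] and its applications to kernels [GKK20, MS22]. We use such a witness in Section 4. What is new there is that the number of patterns sets the interval of approximation, and that an attention layer matches the resulting bound.

**Convex geometry.** Our first construction rests on Dvoretzky's theorem for the operator norm, whose Euclidean sections have dimension of order $d$ [FLM77]. Our entropy estimate combines convex separation with Maurey's sampling argument, as is done in work on entropy duality [AMST04] and sample compression [MY16].

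## 2 Preliminaries

**Attention layer.** An input $X=(x_0,\dots,x_N)$ consists of unit vectors in $\mathbb R^d$. Write $\tilde x=(x,1)$ and $\sigma(t)=\max(t,0)$. As in [FGBM23], an $M$-head layer computes $\sum_{j\le M}\langle v_j,\Phi_{W_j}(X)\rangle$, where

$$\Phi_W(X)=\frac1N\sum_{i=1}^N\sigma(\tilde x_0^\top W\tilde x_i)\,\tilde x_i,\qquad W\in\mathbb R^{(d+1)\times(d+1)}.$$

**Random-feature attention with a general law.** The $W_j$ are drawn independently from a law $\mu$ and frozen. The infinite-width kernel is $K_\mu(X,X')=\mathbb E\langle\Phi_W(X),\Phi_W(X')\rangle$. With $M$ heads, the expectation becomes an average over the heads.

For any kernel $K$, let $\|\cdot\|_K$ be its RKHS norm and let $\kappa^2=\sup_XK(X,X)$. All kernels are assumed bounded and measurable, with separable RKHS. If a scalar random variable $a$ is defined jointly with $W$, then

$$g(X)=\frac1N\sum_{i=1}^N\mathbb E\big[a\,\sigma(\tilde x_0^\top W\tilde x_i)\big]\quad\text{satisfies}\quad\|g\|_{K_\mu}^2\le\mathbb Ea^2.\tag{2}$$

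To see this, take the value vector $v(W)=\mathbb E[a\mid W]\,e_{d+1}$.

**Targets and learners.** A pattern is a $d\times d$ matrix with $\|S\|_{\rm op}\le1$. A family $\mathcal S$ of patterns is *$\delta$-separated* if distinct members satisfy $\|S-S'\|_{\rm Fr}\ge\delta\sqrt d$. The learner sees $n$ independent inputs $X_j\sim P$ with labels $f_S(X_j)$, for an unknown $S\in\mathcal S$. Ridge regression with penalty $\lambda$ minimizes $\sum_j(g(X_j)-f_S(X_j))^2+\lambda\|g\|_K^2$.

A *linear method with budget $n$* outputs an element of a linear space of functions of dimension at most $n$. The space may be random and may depend on $\mathcal S$, $F$, $P$ and the training inputs, but not on the labels. This covers every predictor $\sum_{j\le n}c_jK(X_j,\cdot)$, for any kernel and any coefficients. It also covers any training of the values when $M(d+1)\le n$.

**Complexity measure.** Define

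$$B_\varepsilon(K;\mathcal S)=\kappa^2\,\sup_{S\in\mathcal S}\ \inf\big\{\|g\|_K^2:\ \|g-f_S\|_\infty\le\varepsilon\big\}.$$

For a 1-Lipschitz loss, norm-constrained empirical risk minimization has expected excess risk at most $\varepsilon+O(\sqrt{B_\varepsilon/n})$ [BM02]. The complexity measures in [FGBM23] bound this quantity for their two laws.

**Additional notation.** We pad $d\times d$ matrices with zeros when they act on $\tilde x$. Constants $c,C$, and those hidden in $O$ and $\Theta$, never depend on $d$, $N$, $H$ or $P$.

## 3 Learning the best family of a given size

### 3.1 Gaussian laws that serve many patterns

Call a list $Z=(Z_1,\dots,Z_D)$ of matrices a *dictionary* if $\sum_j(\tilde x^\top Z_j\tilde y)^2\le1$ for all unit $x,y$. It has *cost* $R\ge1$ for $\mathcal S$ if every $S\in\mathcal S$ equals $\sum_jc_jZ_j$ for some $c$ with $\|c\|^2\le R$. For $T\ge1$, let $\mu_{Z,T}$ be the mean-zero Gaussian law of

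$$W=\sum_{j=1}^Dw_jZ_j+b\,e_{d+1}e_{d+1}^\top,\qquad (w,b)\sim\mathsf N(0,I_D)\otimes\mathsf N(0,T^2).$$

**Theorem 1 (Upper bound).**

(a) *Let $F$ be a polynomial of degree at most $k$, and let $Z$ have cost $R$ for $\mathcal S$. The kernel of $\mu_{Z,T}$ has $\kappa^2\le4T^2$. Each $f_S$ is within $Ce^{-T^2/2}$, in sup norm, of a function with squared RKHS norm at most $CT^{2k-2}R^k$. For every $P$ and $S\in\mathcal S$, ridge regression with $\lambda=T^2$ and $M\ge n$ heads satisfies*

$$\mathbb E\|\hat f-f_S\|^2_{L^2(P)}\le C\Big(e^{-T^2}+\frac{T^{2k}R^k}{n}\Big).\tag{3}$$

*The expectation is over heads and data, and $C$ depends only on $F$.*

(b) *For all large $d$ and all $0\le H\le d^2/10$, some $\frac16$-separated family of at least $e^H$ patterns has a dictionary of cost $C(1+H/d)$, with $C$ universal.*

The proof is in Appendix B.1. For any fixed accuracy, $T$ can be taken constant, and then $n=M=O((1+H/d)^k)$ suffices.

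### 3.2 Sample complexity for every family and every law

The lower bound passes through the Rademacher complexity of the scores,

$$\mathfrak R_m(\mathcal S)=\sup_{x_j,y_j\in\mathbb S^{d-1}}\ \mathbb E_\xi\sup_{S\in\mathcal S}\Big|\frac1m\sum_{j=1}^m\xi_j\,x_j^\top Sy_j\Big|,$$

where the $\xi_j$ are independent uniform signs.

**Theorem 2 (Lower bound).** *Let $k\ge1$ and $\gamma>0$. Let $F$ be Lipschitz on $[-1,1]$, with $F(t)=\sum_{l\le k}a_lt^l+o(|t|^k)$ at zero and $a_k\ne0$. There are $c,m_0>0$, depending only on $(F,k,\gamma)$, such that the following hold whenever $m\ge m_0$ and $\mathfrak R_m(\mathcal S)>\gamma$.*

(a) *There is a distribution $P$ under which every linear method with budget $n\le cm^k$ has $\mathbb E\|\hat f-f_S\|_{L^2(P)}\ge c$ for some $S\in\mathcal S$.*

(b) *Every kernel has $B_c(K;\mathcal S)\ge cm^k$.*

A large separated family always satisfies the hypothesis. To state the consequence, fix an accuracy $\varepsilon$. Let $n^\star(H)$ be the least budget $n\ge1$ with which some linear method learns some $\frac16$-separated family of at least $e^H$ patterns to root-mean-square error $\varepsilon$, under every $P$.

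**Theorem 3 (The cost of $e^H$ patterns).**

(a) *Every $\delta$-separated family of at least $e^H$ patterns has $\mathfrak R_m(\mathcal S)>\delta/21$ for all $1\le m\le c_\delta H/d$.*

(b) *Fix a polynomial $F$ of degree $k\ge1$ and $0<\varepsilon<\varepsilon_0(F)$. For all large $d$ and all $0\le H\le d^2/10$,*

$$n^\star(H)=\Theta\big((1+H/d)^k\big).$$

*The upper bound is attained by random-feature attention with a mean-zero Gaussian law.*

The proofs are in Appendices B.2 and B.3. Under the weaker separation $\|S-S'\|_{\rm op}\ge\delta$, part (a) holds for $m\le c_\delta H/(d\log 2d)$.

### 3.3 Examples and comparison

**Example 1 (The identity together with $e^d$ other patterns).** Take $H=d$ and add $I$ to the family. Append $I$, $e_ie_{d+1}^\top$ and $e_{d+1}e_i^\top$ ($i\le d$) to the dictionary, and halve all its members. The resulting law also learns

$$\frac1N\sum_iF(x_0^\top Sx_i)\,\langle A,\,x_0^{\otimes r}\otimes x_i^{\otimes s}\rangle,\qquad\|A\|_{\rm Fr}\le1,$$

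for any polynomial $F$ and any fixed $r,s$ (Appendix B.1). With $T^2=\log(en)$, the error is $n^{-1/2}\operatorname{polylog}(n)$, with no dependence on $d$. The guarantee for the biased model in [FGBM23] covers $S=I$, $r\le2$ and $s\le3$, and has rate $n^{-(1-\eta)/2}$ for each fixed $\eta>0$.

**Example 2 (Diagonal and low-rank patterns).** Suppose that $\mathcal S$ consists of patterns of rank at most $r$, and that it contains all diagonal matrices with $r$ signs followed by zeros. The isotropic dictionary $\{e_ie_j^\top\}_{i,j\le d}$ has cost $r$. Taking $x_j=y_j=e_j$ gives $\mathfrak R_r(\mathcal S)=1$. Hence the optimal sample size at small constant error is $\Theta(r^k)$.

For $r=d$, no choice of law improves the exponent in the isotropic bound of [FGBM23], even if the pattern is known to be diagonal. So the $2^d$ diagonal sign patterns cost $d^k$, while the larger family in Example 1 costs $O(1)$.

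## 4 Learning a random family

The family in Theorem 1 was chosen together with the law. We now let the patterns be independent random rotations, and choose the law after seeing them.

### 4.1 The exact exponent

For a continuous link $F$, define

$$E_j(h)=\min_{\deg p\le j}\ \max_{|t|\le h}|F(t)-p(t)|,\qquad E_{-1}(h)=\infty,\qquad h_\alpha=\sqrt{1-e^{-2\alpha}}.$$

**Theorem 4 (Random patterns).** *Fix a continuous $F:[-1,1]\to\mathbb R$, numbers $\alpha,\varepsilon>0$, and an integer $k\ge0$ such that*

$$E_k(h_\alpha)<\varepsilon<E_{k-1}(h_\alpha).$$

*Let $\mathcal S$ consist of $J=\lceil e^{\alpha d}\rceil$ independent Haar orthogonal matrices. With probability tending to one as $d\to\infty$, the following hold, with constants depending only on $(F,\alpha,\varepsilon)$.*

(a) *Some law $\mu$ of query-key matrices has $B_\varepsilon(K_\mu;\mathcal S)\le Cd^k$.*

(b) *If $k\ge1$, every kernel has $B_\varepsilon(K;\mathcal S)\ge cd^k$.*

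(c) *Over all kernels and all penalties $\lambda\ge\kappa^2$, the least $n\ge1$ with which ridge regression reaches root-mean-square error $\varepsilon$ for every $S\in\mathcal S$ and every $P$ is $\Theta(d^k)$. An attention kernel attains this order.*

The proof is in Appendix C. Such a $k$ exists unless $\varepsilon$ is one of the numbers $E_j(h_\alpha)$.

The scope differs from Section 3 in two ways. The upper bound concerns infinite width, since sampling our law takes exponentially many heads. The lower bound concerns the norm and the stated ridge estimators, and we do not claim it for all linear methods.

### 4.2 Examples and comparison

**Example 3 (A cubic link).** For $F(t)=t^3$ we have $E_0(h)=h^3$, $E_1(h)=E_2(h)=h^3/4$ and $E_3(h)=0$. The optimal complexity is therefore

$$O(1)\ \text{ if }h_\alpha^3<\varepsilon,\qquad\Theta(d)\ \text{ if }\varepsilon<h_\alpha^3<4\varepsilon,\qquad\Theta(d^3)\ \text{ if }h_\alpha^3>4\varepsilon.$$

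At $\varepsilon=0.01$, the two jumps occur at $\alpha\approx0.024$ and $\alpha\approx0.062$.

**Example 4 (The isotropic law on one pattern).** The isotropic kernel of [FGBM23] is invariant under rotations of the query, so its complexity is the same for $\{I\}$ as for any family of rotations. Uniform continuity gives $E_j(h)\to E_j(1)$ as $h\to1$. Taking $\alpha$ large in Theorem 4(b), we get $B_\varepsilon(K;\{I\})=\Omega(d^k)$ whenever $k\ge1$ and $E_k(1)<\varepsilon<E_{k-1}(1)$. Their upper bound, applied to an approximating polynomial, matches this.

This proves a separation in norm between their two models, which they compared through upper bounds. For $F(t)=t^p$ at accuracy $0.01$, the exponent $k$ has order $\sqrt p$ [NR76], whereas their bound has exponent $p$.

### 4.3 Overview of techniques

For a fixed pair $(x,y)$, about $e^{\alpha d}(1-t^2)^{d/2}$ patterns have a score above $t$. This number crosses one at $t=h_\alpha$.

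Beyond $h_\alpha$, only boundedly many patterns are active at any input. Each pattern can then have its own ReLU heads, with thresholds above $h_\alpha$, while $\kappa$ stays bounded. These heads fit the link outside $[-h_\alpha,h_\alpha]$, and isotropic heads fit a polynomial inside.

Below $h_\alpha$, exponentially many patterns are active at a typical input. A matrix concentration inequality shows that the family then behaves like the whole orthogonal group. On that group, a witness orthogonal to polynomials of degree below $k$ involves only representations of dimension $\Omega(d^k)$.

## 5 Conclusion

The gain that an identity bias gives for one pattern extends to $e^{\Theta(d)}$ patterns, and it does not require a nonzero mean. Beyond that number, every kernel method pays at least order $(H/d)^k$. Three questions remain open: whether the logarithm for operator-norm separation can be removed, how many heads Theorem 4(a) requires, and what exponent unrestricted linear methods achieve on random families.

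## Appendix A. Technical tools

### A.1 Basics on kernels

The first lemma is a standard leave-one-out bound (see [Zha03]). The second is the usual dimension count.

**Lemma A.1.** *Take vectors $\phi_1,\dots,\phi_{n+1}$ in a Hilbert space and real labels $y_j$. Let $\mathcal L(\theta)=\sum_j(\langle\theta,\phi_j\rangle-y_j)^2+\lambda\|\theta\|^2$, and let $\theta_{-j}$ minimize $\mathcal L$ with the $j$-th term removed. Then*

$$\sum_j(\langle\theta_{-j},\phi_j\rangle-y_j)^2\le\Big(1+\max_j\|\phi_j\|^2/\lambda\Big)^2\min_\theta\mathcal L(\theta).$$

*Proof.* Let $\theta$ minimize $\mathcal L$. Put $r_j=y_j-\langle\theta,\phi_j\rangle$ and $A_j=\lambda I+\sum_{i\ne j}\phi_i\otimes\phi_i$. The optimality conditions give $A_j(\theta-\theta_{-j})=r_j\phi_j$. Hence $y_j-\langle\theta_{-j},\phi_j\rangle=r_j(1+\langle\phi_j,A_j^{-1}\phi_j\rangle)$. Now use $A_j\succeq\lambda I$ and $\sum_jr_j^2\le\mathcal L(\theta)$. ∎

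**Lemma A.2.** *Let $X$ be a random input on a probability space $(\Omega,Q)$, and regard functions of $X$ as functions on $\Omega$. Let $\chi$ be a random element of $L^2(Q)$ with $\mathbb E\langle g,\chi\rangle^2\le\vartheta\|g\|^2$ for all $g\in L^2(Q)$. Then every orthogonal projection $\Pi$ of rank at most $n$ and every kernel $K$ satisfy*

$$\mathbb E\|\Pi\chi\|^2\le\vartheta n,\qquad\mathbb E\sup_{\|g\|_K\le1}\langle g,\chi\rangle^2\le\vartheta\kappa^2.$$

*Proof.* For the first bound, sum the hypothesis over an orthonormal basis of the range of $\Pi$. For the second, sum it over an orthonormal basis $(g_i)$ of the RKHS, and use $\sum_ig_i(X)^2=K(X,X)$. ∎

### A.2 Basics on spherical harmonics

We use the following facts for $d\ge3$ (see [DX13]). One coordinate of a uniform unit vector has density

$$p_d(t)=c_d(1-t^2)^{(d-3)/2},\qquad\tfrac12\le c_d\le\sqrt d.$$

Let $(Y_{la})_{a\le\Delta_l}$ be a real orthonormal basis of the spherical harmonics of degree $l$. The dimensions $\Delta_l$ increase with $l$, and $\Delta_k\sim d^k/k!$ for fixed $k$. The Gegenbauer polynomials $P_l$, normalized by $P_l(1)=1$, form an orthogonal basis of $L^2(p_d)$. They satisfy $|P_l|\le1$ on $[-1,1]$, as well as

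$$\int P_l^2\,p_d=\frac1{\Delta_l},\qquad\Delta_lP_l(x^\top y)=\sum_aY_{la}(x)Y_{la}(y).$$

Define $\rho_l$ by $Y_{la}(Uy)=\sum_b\rho_l(U)_{ab}Y_{lb}(y)$. By Schur orthogonality, the functions $\sqrt{\Delta_l}\,\rho_l(U)_{ab}$ are orthonormal under Haar measure on $O(d)$.

### A.3 Concentration inequalities

**Lemma A.3 ([Oli10, Lemma 1 with $t=1$, and the remark following it]).** *Let $Y_1,\dots,Y_J$ be i.i.d. in a separable Hilbert space, with $\|Y_1\|^2\le L$ and $\|\mathbb E\,Y_1\otimes Y_1\|_{\rm op}\le1$. Then $\|J^{-1}\sum_iY_i\otimes Y_i\|_{\rm op}\le2$ with probability at least $1-(2J)^2e^{-J/(24L)}$.*

We also use four standard estimates.

- The unit sphere of $\mathbb R^d$ has an $\eta$-net of size at most $(1+2/\eta)^d$.
- A $d\times d$ matrix with i.i.d. $\mathsf N(0,1/d)$ entries has operator norm above $3$ with probability at most $e^{-d/2}$.
- A chi-squared variable with $q$ degrees of freedom is below $q/4$ with probability at most $e^{-0.3q}$.
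- Patterns $S_1,\dots,S_q$ satisfy $\mathbb E\|\sum_i\xi_iS_i\|_{\rm op}\le\sqrt{2q\log2d}$ [Tro15, Theorem 4.1.1].

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

Write $z(x,y)=(\tilde x^\top Z_j\tilde y)_{j\le D}$. Then $\|z\|\le1$, and the score of a head is $\langle w,z\rangle+b$. We use the following lemma, which is proved in Appendix B.4.

**Lemma B.1.** *For every tensor $A$ of order $l\ge0$ on $\mathbb R^D$, there is a coefficient $a(w,b)$ with $\|a\|_{L^8}\le C_lT^{l-1}\|A\|_{\rm Fr}$ such that, for all $\|z\|\le1$,*

$$\big|\mathbb E[a\,\sigma(\langle w,z\rangle+b)]-\langle A,z^{\otimes l}\rangle\big|\le C_le^{-T^2/2}\,|\langle A,z^{\otimes l}\rangle|.$$

**Step 1. Approximation.** Every score is a centered Gaussian with variance at most $2T^2$. Hence $\kappa^2\le4T^2$, and $\|\Phi_W(X)\|$ has $L^8$ norm at most $CT$.

If $S=\sum_jc_jZ_j$, then $(x^\top Sy)^l=\langle c^{\otimes l},z^{\otimes l}\rangle$. This is at most $1$ in absolute value, and $\|c^{\otimes l}\|_{\rm Fr}\le R^{l/2}$. Apply Lemma B.1 to each monomial of $F$ and add the coefficients. The sum $a$, and the function $g$ it defines through (2), satisfy

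$$\|a\|_{L^8}\le CT^{k-1}R^{k/2},\qquad\|g-f_S\|_\infty\le Ce^{-T^2/2}.$$

In Example 1, the coordinates of $x/2$ and $y/2$ are also coordinates of $z$. The same argument then applies to the tensors $2^{r+s}c^{\otimes l}\otimes A$, with $T^{k+r+s}$ in place of $T^k$, both here and in Step 2.

**Step 2. Ridge regression.** Fix inputs $X_1,\dots,X_{n+1}$ and let $\phi_j=M^{-1/2}(\Phi_{W_i}(X_j))_{i\le M}$. Each $\|\phi_j\|^2$ is an average of $M$ independent terms. Its mean is at most $4T^2$, and its fourth central moment is at most $CT^8/M^2$. Since $M\ge n$, summing these moments over $j$ gives

$$\mathbb E\big(1+\max_j\|\phi_j\|^2/T^2\big)^4\le C.$$

Let $a_i$ be the coefficient from Step 1 evaluated at head $i$, and put $\theta=M^{-1/2}(a_ie_{d+1})_{i\le M}$. Then $\langle\theta,\phi_j\rangle$ is an average of $M$ independent terms with mean $g(X_j)$. By Hölder's inequality, each term has $L^4$ norm at most $CT^kR^{k/2}$. Thus

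$$\|\langle\theta,\phi_j\rangle-f_S(X_j)\|_{L^4}^2\le C\big(e^{-T^2}+T^{2k}R^k/M\big).$$

Also, $T^2\|\theta\|^2$ has $L^2$ norm at most $CT^{2k}R^k$. Therefore

$$\|\mathcal L(\theta)\|_{L^2}\le C\big((n+1)e^{-T^2}+T^{2k}R^k\big).$$

Apply Lemma A.1 and Cauchy–Schwarz. For i.i.d. inputs, the left side of that lemma has expectation $(n+1)\,\mathbb E\|\hat f-f_S\|_{L^2(P)}^2$. This proves (3).

**Step 3. The family.** Let $D=\lceil8H\rceil+8$. A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Greedy selection therefore gives $\lceil2e^H\rceil$ vectors $c\in\{\pm D^{-1/2}\}^D$ at mutual Euclidean distance at least $1$. Let $G_1,\dots,G_D$ be independent matrices with i.i.d. $\mathsf N(0,1/d)$ entries, and set $S_c=\frac13\sum_jc_jG_j$.

Each $3S_c$ has the law of $G_1$. By Markov's inequality, with probability at least $1-2e^{-d/2}$, at least half of the $S_c$ have operator norm at most $1$. These form $\mathcal S$.

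For $c\ne c'$, the variable $9d\|S_c-S_{c'}\|_{\rm Fr}^2/\|c-c'\|^2$ is chi-squared with $d^2$ degrees of freedom. So all pairs are at distance at least $\sqrt d/6$, except with probability $9e^{2H-0.3d^2}\le9e^{-d^2/10}$.

Finally, define

$$\Gamma=\max_{x,y}\Big(\sum_j(x^\top G_jy)^2\Big)^{1/2}=\max_{u,x,y}\sum_ju_j\,x^\top G_jy,$$

where the maxima run over unit vectors. Restricting $u,x,y$ to $\frac16$-nets loses at most a factor of $2$. There are at most $13^{D+2d}$ net triples, and each gives an $\mathsf N(0,1/d)$ variable. Hence $\Gamma^2\le24(2+D/d)$, except with probability $(13e^{-3})^{D+2d}$.

For large $d$, all three events hold together with positive probability. Then $Z_j=G_j/\Gamma$ is a dictionary of cost $\max(1,\Gamma^2/9)\le C(1+H/d)$. ∎

### B.2 Proof of Theorem 2

**Step 1. The distribution.** Choose unit vectors $x_j,y_j$ and patterns $S_\xi\in\mathcal S$ such that

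$$\mathbb E|\operatorname{tr}(S_\xi A_\xi)|\ge\gamma,\qquad A_\xi=\frac1m\sum_{j=1}^m\xi_jy_jx_j^\top.$$

The matrix $A_\xi$ has nuclear norm at most $1$, and $\mathbb E\|A_\xi\|_{\rm Fr}^2=1/m$. Since $\|S_\xi\|_{\rm Fr}\le\sqrt d$, it follows that $d\ge\gamma^2m$.

Let $\eta\in(0,1/k]$ be a constant chosen below. Draw indices $j_1,\dots,j_k\in[m]$ and signs $s,t\in\{\pm1\}^k$ independently and uniformly. Set

$$\bar x=\eta\sum_as_ax_{j_a},\qquad\bar y=\eta\sum_at_ay_{j_a},$$

$$x=\bar x+\sqrt{1-\|\bar x\|^2}\,u,\qquad y=\bar y+\sqrt{1-\|\bar y\|^2}\,v.$$

Here $u$ and $v$ are conditionally independent uniform unit vectors in hyperplanes orthogonal to $\bar x$ and $\bar y$ respectively. Let $Q$ be the joint law of $(j,s,t,u,v)$, and let $P$ be the law of $X=(x,y,\dots,y)$. Neither depends on $\xi$. Define the witness

$$\chi_\xi=\mathbf 1\{j_1,\dots,j_k\text{ are distinct}\}\prod_{a=1}^ks_at_a\xi_{j_a}.$$

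**Step 2. The witnesses are spread out.** For a $k$-subset $I\subseteq[m]$, let $\Omega_I$ be the event $\{j_1,\dots,j_k\}=I$. It has probability $k!/m^k$. The products $\prod_{j\in I}\xi_j$ are orthonormal. So for $g\in L^2(Q)$, Cauchy–Schwarz gives

$$\mathbb E_\xi\langle g,\chi_\xi\rangle^2=\sum_I\Big(\mathbb E_Q\Big[g\,\mathbf 1_{\Omega_I}\prod_as_at_a\Big]\Big)^2\le\frac{k!}{m^k}\|g\|^2.\tag{4}$$

**Step 3. The witnesses correlate with the targets.** Fix $\xi$, and write $S=S_\xi$ and $A=A_\xi$. We make three replacements in $\langle f_S,\chi_\xi\rangle$.

1. Drop the indicator. The error is at most $\|F\|_\infty k^2/m$.
2. Replace $x^\top Sy$ by $\bar x^\top S\bar y$. These differ by at most $|u^\top Sy|+|\bar x^\top Sv|$, so the error is at most $2\operatorname{Lip}(F)/\sqrt{d-1}$.
3. Replace $F$ by its Taylor polynomial of degree $k$. Since $|\bar x^\top S\bar y|\le k^2\eta^2$, the error is $o(\eta^{2k})$ as $\eta\to0$, at a rate depending only on $F$ and $k$.

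We have $\bar x^\top S\bar y=\eta^2\sum_{a,b}s_at_b\,x_{j_a}^\top Sy_{j_b}$. Averaging against $\prod_as_at_a$ kills every power below $k$. In the $k$-th power, each $s_a$ and each $t_b$ must occur exactly once. What remains is

$$k!\,a_k\eta^{2k}\sum_{\pi}\mathbb E_j\prod_{a}\xi_{j_a}\,x_{j_a}^\top Sy_{j_{\pi(a)}}=k!\,a_k\eta^{2k}\sum_{\pi}\ \prod_{\text{cycles }\mathsf c\text{ of }\pi}\operatorname{tr}\big((SA)^{|\mathsf c|}\big),$$

where $\pi$ runs over the permutations of $[k]$.

The identity contributes $(\operatorname{tr}SA)^k$ to the sum. We have $|\operatorname{tr}SA|\le1$, and $|\operatorname{tr}((SA)^l)|\le\|A\|_{\rm Fr}^l\le\|A\|_{\rm Fr}^2\le1$ for $l\ge2$. So every other permutation contributes at most $\|A\|_{\rm Fr}^2$ in absolute value. By Jensen's inequality,

$$\mathbb E_\xi|\langle f_{S_\xi},\chi_\xi\rangle|\ge k!\,|a_k|\eta^{2k}\Big(\gamma^k-\frac{k!}m\Big)-o(\eta^{2k})-\frac{\|F\|_\infty k^2}m-\frac{2\operatorname{Lip}(F)}{\sqrt{d-1}}.$$

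First fix $\eta$ small, and then take $m_0$ large, using $d\ge\gamma^2m$. The right side is then at least $\beta:=k!\,|a_k|\eta^{2k}\gamma^k/2$.

**Step 4. Conclusion.** The space used by a linear method is independent of $\xi$, so we condition on it. Functions outside $L^2(P)$ have infinite error and can be discarded. Let $\Pi$ be the projection in $L^2(Q)$ onto the remaining subspace. For $f=f_{S_\xi}$, the bound $|\chi_\xi|\le1$ gives

$$|\langle f,\chi_\xi\rangle|\le\|f-\Pi f\|+\|F\|_\infty\|\Pi\chi_\xi\|.$$

By (4) and Lemma A.2, the error averaged over $\xi$ is at least $\beta-\|F\|_\infty\sqrt{k!\,n/m^k}$. This proves (a).

Similarly, if $\|g-f\|_\infty\le\beta/2$, then $|\langle f,\chi_\xi\rangle|\le\beta/2+|\langle g,\chi_\xi\rangle|$. Averaging over $\xi$ and using Lemma A.2 gives $\beta/2\le\sqrt{k!\,B_{\beta/2}(K;\mathcal S)/m^k}$. This proves (b). ∎

### B.3 Proof of Theorem 3

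We use a second auxiliary lemma, also proved in Appendix B.4.

**Lemma B.2.** *If $\mathfrak R_m(\mathcal S)\le\gamma\le1$, then $\mathcal S$ is covered by $\exp(C_\gamma md)$ Frobenius balls of radius $10\gamma\sqrt d$. It is also covered by $\exp(C_\gamma md\log2d)$ operator-norm balls of radius $10\gamma$.*

Take $\gamma=\delta/21$. Each ball contains at most one member of a $\delta$-separated family, so $\mathfrak R_m(\mathcal S)\le\gamma$ forces $H\le C_\gamma md$. This proves (a) with $c_\delta=1/(2C_\gamma)$. The operator-norm version follows in the same way.

For (b), the upper bound is Theorem 1. For the lower bound, let $m=\lfloor c_{1/6}H/d\rfloor$. If $m\ge m_0$, apply Theorem 2. Otherwise $H/d$ is bounded by a constant, and $n^\star\ge1$ suffices. ∎

### B.4 Proofs of the auxiliary lemmas

*Proof of Lemma B.1.* Fix a smooth function $\zeta$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Put $\varphi(t)=\zeta(t/T)\,t^l/l!$. By scaling, $|\varphi''|\le C_lT^{l-2}$ and $|\varphi^{(l)}|\le C_l$. Also $\varphi^{(l)}=1$ on $[-T,T]$. Since $\varphi$ has compact support,

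$$\varphi(t)=\int\varphi''(-b)\,\sigma(t+b)\,db.$$

Consider the Hermite polynomial

$$\mathrm{He}_A(w)=(-1)^le^{\|w\|^2/2}\big\langle A,\nabla^le^{-\|w\|^2/2}\big\rangle.$$

Its second moment is at most $l!\|A\|_{\rm Fr}^2$. By Gaussian hypercontractivity, its $L^8$ norm is at most $C_l\|A\|_{\rm Fr}$.

Let $\varrho$ be the density of $b$, and set $a=\mathrm{He}_A(w)\,\varphi''(-b)/\varrho(b)$. Since $\varrho\ge c/T$ on $[-2T,2T]$, the norm bound follows. Integrating over $b$, and then integrating by parts in $w$, gives

$$\mathbb E[a\,\sigma(\langle w,z\rangle+b)]=\mathbb E[\mathrm{He}_A(w)\,\varphi(\langle w,z\rangle)]=\langle A,z^{\otimes l}\rangle\ \mathbb E\,\varphi^{(l)}(\langle w,z\rangle).$$

The last expectation differs from $1$ by at most $C_l\,\mathbb P(|\langle w,z\rangle|>T)\le2C_le^{-T^2/2}$. ∎

*Proof of Lemma B.2.* Let $\|A\|_{\mathcal S}=\sup_{S\in\mathcal S}|\langle A,S\rangle|$. This seminorm is at most the nuclear norm $\|A\|_*$.

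Every $A$ with $\|A\|_*\le1$ equals $\mathbb E[xy^\top]$ for some random pair of unit vectors. By symmetrization, some average of $m$ such rank-one matrices is within $2\gamma$ of $A$ in $\|\cdot\|_{\mathcal S}$. Rounding the $2m$ vectors to a $\gamma$-net costs another $2\gamma$. So the nuclear unit ball has a $4\gamma$-net $\mathcal A$ in this seminorm, with $|\mathcal A|\le(3/\gamma)^{2md}$.

Split $[-1,1]$ into at most $3/\gamma$ intervals of length at most $\gamma$. For each $A'\in\mathcal A$ and each interval, select one $S'\in\mathcal S$ with $\langle A',S'\rangle$ in that interval, if there is one. The selected set $\mathcal T$ has size at most $(3/\gamma)^{2md+1}$.

Given $S\in\mathcal S$ and $\|A\|_*\le1$, take a net point $A'$ for $A$, and the pattern $S'$ selected for the interval containing $\langle A',S\rangle$. Then $|\langle A,S-S'\rangle|\le4\gamma+\gamma+4\gamma$. By the minimax theorem,

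$$\operatorname{dist}_{\rm op}(S,\operatorname{conv}\mathcal T)=\max_{\|A\|_*\le1}\ \min_{S'\in\mathcal T}\langle A,S-S'\rangle\le9\gamma.$$

Each point of $\operatorname{conv}\mathcal T$ is the mean of a random element of $\mathcal T$. An average of $q$ independent copies has expected Frobenius error at most $\sqrt{d/q}$. By symmetrization and Appendix A.3, it has expected operator-norm error at most $\sqrt{8\log(2d)/q}$.

Take $q=\lceil\gamma^{-2}\rceil$ for the first cover and $q=\lceil8\gamma^{-2}\log2d\rceil$ for the second. The centers are the averages of $q$ elements of $\mathcal T$, and there are at most $|\mathcal T|^q$ of them. ∎

## Appendix C. Proofs for Section 4

Write $h=h_\alpha$ and $\mathcal S=\{U_1,\dots,U_J\}$. Note that $\sqrt{1-h^2}=e^{-\alpha}$. Throughout, $d$ is sufficiently large.

### C.1 Proof of Theorem 4(a)

**Step 1. Splitting the link.** Since $E_k(h)<\varepsilon$, there are $\eta>0$, $h_2\in(h,1)$ and a polynomial $p$ of degree at most $k$ such that $|F-p|\le\varepsilon-2\eta$ on $[-h_2,h_2]$. Fix $h<h_0<h_1<h_2$.

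Let $\tilde F$ be a polynomial within $\eta$ of $F$ on $[-1,1]$. Let $\zeta$ be smooth with values in $[0,1]$, equal to $0$ on $[-h_1,h_1]$ and to $1$ outside $[-h_2,h_2]$. Put $q=\zeta\cdot(\tilde F-p)$. Then on $[-1,1]$,

$$|F-p-q|=\big|(1-\zeta)(F-p)+\zeta\cdot(F-\tilde F)\big|\le\varepsilon-\eta.\tag{5}$$

Since $q$ vanishes on $[-h_1,h_1]$, Taylor's formula gives

$$q(t)=\sum_{s=\pm1}\int_{h_1}^1q''(sb)\,\sigma(st-b)\,db,\qquad|t|\le1.\tag{6}$$

**Step 2. Few patterns are active.** For fixed unit vectors $x,y$,

$$J\cdot\mathbb P(|x^\top U_1y|>h_0)\le2J\sqrt d\,(1-h_0^2)^{(d-3)/2}\le e^{-\nu d}$$

for some constant $\nu>0$, because $h_0>h$. So the probability that at least $L$ indices $i$ have $|x^\top U_iy|>h_0$ is at most $e^{-L\nu d}$.

Take a union bound over the $e^{O(d)}$ pairs from a net of radius $(h_1-h_0)/2$. For a large constant $L$, with probability tending to one,

$$\#\{i:|x^\top U_iy|>h_1\}\le L\qquad\text{for all unit }x,y.\tag{7}$$

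**Step 3. The law.** Draw $i\in[J]$, $s\in\{\pm1\}$ and $b\in[h_1,1]$ independently and uniformly. Let $\mu_1$ be the law of

$$W=\sqrt J\begin{pmatrix}sU_i&0\\0&-b\end{pmatrix}.$$

By (7),

$$\mathbb E\,\sigma(\tilde x^\top W\tilde y)^2=\sum_{i=1}^J\mathbb E_{s,b}\,\sigma(s\,x^\top U_iy-b)^2\le L.$$

Hence the kernel of $\mu_1$ has $\kappa^2\le2L$.

For the pattern $U_{i_0}$, take $a=2(1-h_1)\sqrt J\,q''(sb)\,\mathbf 1\{i=i_0\}$. By (6),

$$\mathbb E[a\,\sigma(\tilde x^\top W\tilde y)]=q(x^\top U_{i_0}y),\qquad\mathbb Ea^2\le4\|q''\|_\infty^2.$$

Let $\mu_0$ be the Gaussian law of the isotropic dictionary, which has cost $d$. Apply Theorem 1(a) with a large constant $T$. This law has $\kappa^2\le C$, and it approximates the target with link $p$ to within $\eta$, with squared norm at most $Cd^k$.

Set $\mu=(\mu_0+\mu_1)/2$. Its kernel is the average of the two kernels. So $\kappa^2\le C$, and

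$$\|g_0+g_1\|_{K_\mu}^2\le2\|g_0\|_{K_{\mu_0}}^2+2\|g_1\|_{K_{\mu_1}}^2.$$

Adding the two approximants and using (5) proves (a). ∎

### C.2 Proof of Theorem 4(b)

**Step 1. The witness.** By Hahn–Banach, some signed measure on $[-h,h]$ of total variation $1$ annihilates all polynomials of degree below $k$ and integrates $F$ to $E_{k-1}(h)>\varepsilon$.

Dilate this measure by the factor $1-2\eta$, and convolve it with the uniform distribution on $[-\eta h,\eta h]$. Both operations preserve the annihilation property, and neither increases total variation. As $\eta\to0$, the integral of $F$ changes by $o(1)$. Taking $\eta$ small and normalizing, we obtain a bounded function $\psi$, supported in $[-h',h']$ for some $h'<h$, such that

$$\int|\psi|=1,\qquad\int t^l\psi=0\ \ (l<k),\qquad\int F\psi=\varepsilon+\beta,\quad\beta>0.$$

None of these objects depends on $d$.

Let $Q$ be the law of independent uniform unit vectors $(x,y)$, and let $X=(x,y,\dots,y)$. For orthogonal $U$, define $\chi_U(x,y)=(\psi/p_d)(x^\top Uy)$. Under $Q$, the score $x^\top Uy$ has density $p_d$. Therefore

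$$\|\chi_U\|_{L^1(Q)}=1,\qquad\langle f_U,\chi_U\rangle=\varepsilon+\beta.\tag{8}$$

Since $h'<h$, there is also a constant $\nu>0$ such that

$$\|\chi_U\|_{L^2(Q)}^2=\int\psi^2/p_d\le2\|\psi\|_\infty(1-h'^2)^{-d/2}\le Je^{-\nu d}.\tag{9}$$

**Step 2. The full group.** Let $\hat\psi_l=\int\psi P_l$. Then $|\hat\psi_l|\le1$, and $\hat\psi_l=0$ for $l<k$. We have $\psi/p_d=\sum_l\hat\psi_l\Delta_lP_l$ in $L^2(p_d)$. By Appendix A.2,

$$\chi_U(x,y)=\sum_{l\ge k}\hat\psi_l\sum_{a,b}\rho_l(U)_{ab}\,Y_{la}(x)Y_{lb}(y).$$

The series converges in $L^2(Q)$, uniformly in $U$. For Haar $U$ and any $g\in L^2(Q)$, Schur orthogonality and Bessel's inequality give

$$\mathbb E_U\langle g,\chi_U\rangle^2=\sum_{l\ge k}\frac{\hat\psi_l^2}{\Delta_l}\sum_{a,b}\langle g,Y_{la}\otimes Y_{lb}\rangle^2\le\frac{\|g\|^2}{\Delta_k}.$$

**Step 3. The random family.** Apply Lemma A.3 to the vectors $\sqrt{\Delta_k}\,\chi_{U_i}$, using (9). With probability at least $1-(2J)^2\exp(-e^{\nu d}/(24\Delta_k))$, which tends to one,

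$$\frac1J\sum_{i=1}^J\langle g,\chi_{U_i}\rangle^2\le\frac2{\Delta_k}\|g\|^2\qquad\text{for all }g\in L^2(Q).$$

On this event, let $K$ be any kernel, possibly depending on $\mathcal S$. Apply Lemma A.2 with a uniformly random index. It shows that some $i$ satisfies $|\langle g,\chi_{U_i}\rangle|\le\kappa\|g\|_K\sqrt{2/\Delta_k}$ for all $g$ in the RKHS.

Let $P$ be the law of $X$ under the probability measure $|\chi_{U_i}|\,dQ$. If $\|g-f_{U_i}\|_{L^1(P)}\le\varepsilon$, then (8) gives $\langle g,\chi_{U_i}\rangle\ge\beta$. Thus

$$\|g-f_{U_i}\|_{L^1(P)}\le\varepsilon\quad\Longrightarrow\quad\kappa^2\|g\|_K^2\ge\beta^2\Delta_k/2.\tag{10}$$

Since $\Delta_k\sim d^k/k!$, this proves (b). ∎

### C.3 Proof of Theorem 4(c)

For the upper bound, apply part (a) at an accuracy $\varepsilon'\in(E_k(h),\varepsilon)$. Lemma A.1 and exchangeability give

$$\mathbb E\|\hat f-f_S\|_{L^2(P)}^2\le\Big(1+\frac{\kappa^2}{\lambda}\Big)^2\Big(\varepsilon'^2+\frac{\lambda}{\kappa^2}\cdot\frac{Cd^k}{n+1}\Big).$$

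Take $\lambda/\kappa^2$ to be a large constant, and then take $n$ to be a large multiple of $d^k$. The right side is then at most $\varepsilon^2$.

The lower bound is trivial for $k=0$. For $k\ge1$, comparing the ridge objective at $\hat f$ with its value at zero gives

$$\kappa^2\|\hat f\|_K^2\le\lambda\|\hat f\|_K^2\le n\|F\|_\infty^2.$$

If $n<\beta^2\Delta_k/(2\|F\|_\infty^2)$, then (10) shows that the error exceeds $\varepsilon$ on every training sample, for the pattern $U_i$ and distribution $P$ found above. ∎
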